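# Multiplicity Relaxation in Discrete Hypergraph Matching: When It Converges and What It Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive discrete solver of Yan, Li, Li, and Cao matches two $n$-node hypergraphs of order $m$ by repeated linear assignment. When its iterates cycle, it adds tensors that reward repeated indices, with one weight for each multiplicity. We ask for which orders and weights this removes every cycle, and how large the weights must be. The published solver uses equal weights. With ties resolved in favor of the iterate being replaced, we prove that it converges for all affinity tensors if and only if $m\le n+1$. More generally, equal weights on the multiplicities above $r$ succeed exactly when $(r-1)n<m\le rn+1$, while strictly increasing weights can leave a cycle even with $m=o(n)$. For affinities in $[0,1]$ and $m\le n/4$, the equal weight needed to exclude all cycles is $\min\{n,n^2/m^2\}\,n^m(n-m)!/n!$, up to absolute constants. In this range, polynomially bounded nondecreasing weights suffice only if $m=O(\sqrt{n\log n})$. The proofs use inequalities of Alexandrov–Fenchel type, including a sharp eigenvalue bound for counts of systems of distinct representatives.**

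***Index Terms*—Convergence, hypergraph matching, Lorentzian polynomials, permanents.**

## I. Introduction

Hypergraph matching maximizes a symmetric form $H(x,\dots,x)$ of order $m$ over permutation matrices $x$. The solver HADGA of Yan *et al.* [1], [2] fixes its last $m-1$ iterates and obtains the next one by linear assignment. This iteration can end in a circle of $m$ matchings that are not all equal. HADGA then adds a combination $\sum_q\lambda_qH^{(q)}$, where $H^{(q)}$ marks the index tuples whose most frequent index occurs $q$ times. The added term takes the same value at every matching, but it rewards agreement among the iterates.

### A. Motivation for Studying the Weights

The convergence theorem of [1] says that suitable weights exist. Its argument takes $\lambda_{q+1}>2n^{2q}\lambda_q$, so the top weight exceeds $n^{m(m-1)}$ times the scale of the affinities. The algorithm in the same paper takes all weights equal, and the theorem does not cover that choice. This leaves a question: *for which orders and weights does the relaxation work, and how much of it is needed?*

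### B. Outline of Our Method

With equal weights, the relaxation is a constant minus the number of systems of distinct representatives (SDRs) of the last $m$ matchings. The solver is therefore doing local search on a rectangular permanent. The relaxation is not convex once $(m-1)(m-2)>2n$. However, with all but two arguments fixed, the permanent is a bilinear form with at most one positive eigenvalue. Copying one of two iterates over the other, in the right direction, thus cannot increase it. We determine when some such move decreases it strictly, and we bound the decrease.

### C. Contribution

1) We classify the step-function weights that remove all circles, for all $n,m\ge2$. Equal weights do so exactly when $m\le n+1$ (Theorem 1).
2) For $m\le n/4$ we determine the required equal weight up to constant factors. If also $m\le n^{2/3}$, it is optimal up to a constant among all nondecreasing weights (Theorem 2).
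3) We prove a sharp spectral counterpart of M. Hall's lower bound on the number of SDRs (Theorem 3).
4) We show that strictly increasing weights can fail at orders where equal weights succeed (Theorem 4).

## II. Related Work

### A. Removing Cycles in Graph Matching

For $m=2$, Tian *et al.* [3] remove two-cycles by adding a multiple of the identity. The multiplicity tensors come from [1], [2]. For orders three and four, Nguyen *et al.* [4], [5] add other tensors that are constant on matchings. They give sufficient weights by enforcing convexity, for example $F(x,y-z,y-z)\ge0$ on matchings. Cui *et al.* [6] study a continuous method that penalizes the constraints instead.

### B. Permanents and Hyperbolic Forms

M. Hall [7] showed that $m\le n$ sets of size at least $n$ have at least $n(n-1)\cdots(n-m+1)$ SDRs. The use of Alexandrov's inequality to study minimizers of a permanent comes from Egorychev's proof of the van der Waerden conjecture [8]. We take the hyperbolicity that we need from Brändén and Huh [9].

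Our induction for Theorem 3 adapts the Bochner method of Shenfeld and van Handel [10], which is close to Oppenheim's spectral descent [11]. Passing an equality case down to smaller instances is an idea used in [12]. The path exchange in Appendix B is the classical one for matchings [13].

### C. Open Issues

To our knowledge, the literature has no convergence proof for equal weights at general order, and no lower bound on the weights that grows with the order. Convexity arguments cannot cover the full range (Section IV-C).

## III. Main Results and Theory

### A. General Formulation

Both graphs have $n\ge2$ nodes, $m\ge2$, and $k=m-2$. Write $(n)_j=n(n-1)\cdots(n-j+1)$. A *cell* is an element of $E=[n]^2$. We identify a permutation with its set of $n$ cells and with its indicator vector. We identify a symmetric tensor with its multilinear form.

A *choice* from a list of sets picks one cell from each set. It is *$r$-admissible* if no cell is picked more than $r$ times, and a cell picked $r$ times is *full*. An SDR is a $1$-admissible choice, and $Z(X)$ is the number of SDRs of a list $X$.

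A *relaxation* is a tensor $P=\sum_{q=2}^m\lambda_qH^{(q)}$, and we put $\lambda_1=0$. For $1\le r<m$, define the *tail*
$$T_r=H^{(r+1)}+\dots+H^{(m)}.$$
Let $F_r$ be the indicator tensor of $r$-admissible $m$-tuples. On lists of permutations, $F_r$ counts admissible choices and $T_r=n^m-F_r$. Hence, for a list $X$ of $m-1$ permutations and a permutation $v$,
$$P(v,X)=\text{const}+\sum_{f\in v}g(f),\qquad g(f)=\sum_{r}(\lambda_{r+1}-\lambda_r)A_r(f),\tag{1}$$
where $A_r(f)$ counts the $r$-admissible choices from $X$ in which $f$ is full.

*Definition 1:* A *circle* of a tensor $A$ is a nonconstant list of $m$ permutations in which each entry is a *best response*: it maximizes $A$ when the other entries are fixed.

**Algorithm 1** HADGA with relaxation $P$ and increment $\lambda>0$

1. Set $A=H$. Take $m-1$ copies of the uniform vector $u=(1/n^2,\dots,1/n^2)$ as the initial iterates.
2. Let $x_{i+1}$ be a permutation maximizing $A(\cdot,x_{i+2-m},\dots,x_i)$. If $x_{i+1-m}$ is such a permutation, *keep* it.
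3. If the last $m$ updates with the current $A$ were all keeps, stop if these iterates are equal, and otherwise set $A=A+\lambda P$.
4. Return to step 2.

The published solver is the case $P=T_1$. The tie rule is irrelevant when there are no ties, as [1] assumes.

*Lemma 1:* If $P$ has no circle, Algorithm 1 stops at a fixed point for every symmetric $H$ and every $\lambda>0$.

*Proof:* Fix $A$. After the initial $m$ updates, every update that is not a keep strictly increases $A$ on the last $m$ iterates. So $m$ consecutive keeps eventually occur, and they form a fixed point or a circle of $A$. Each of the finitely many nonconstant lists has a single replacement that strictly increases $P$. That replacement also increases $H+tP$ for all large $t$, so only finitely many additions occur. ■

### B. Short Note on the Tools

Call a symmetric matrix *hyperbolic* if it has at most one positive eigenvalue.

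*Lemma 2:* Let $Q$ be hyperbolic.

(i) If $Q(z,z)>0$, then $Q(w,w)\le Q(w,z)^2/Q(z,z)$ for all $w$. If also $Q(w,z)=Q(w,w)=0$, then $Qw=0$.

(ii) If $Q(z,z)\ge0$, $Qz\ne0$, and $Q(w,z)=0$, then $Q(w,w)\le0$.

(iii) On any finite ground set, $F_r(\cdot,\cdot,v_1,\dots,v_k)$ is hyperbolic for all nonnegative vectors $v_j$.

*Proof:* Part (i) holds because $Q$ is negative semidefinite on the $Q$-orthogonal complement of $z$. In (ii), if $Q(w,w)>0$, then (i) with the roles exchanged gives $Qz=0$.

For (iii), we have $F_r(v,\dots,v)=m!\sum v^\alpha/\alpha!$, summed over the M-convex set $\{\alpha:|\alpha|=m,\ \alpha_e\le r\}$. Such a polynomial is Lorentzian [9, Th. 3.10]. Derivatives in nonnegative directions preserve this property [9, Cor. 2.11], and a Lorentzian quadratic has a hyperbolic Hessian. ■

*Lemma 3:* Let $(e_1,\dots,e_j)$ be a uniformly random SDR of a list $X=(z_1,\dots,z_j)$ of $j\le n/4$ permutations. For $e\in z_i$,
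$$\frac{2}{3n}\le\Pr[e_i=e]\le\frac4{3n},$$
and each cell is used with probability at most $1/3$. With $\Delta=\sum_{i<l}|z_i\setminus z_l|$,
$$1+\frac{2\Delta}{3n^2}\le\frac{Z(X)}{(n)_j}\le e^{2\Delta/n^2}.\tag{2}$$

*Proof:* Given the other representatives, $e_i$ is uniform on between $3n/4$ and $n$ cells. This gives the upper bound, then the bound $1/3$, and then the lower bound. Appending $z_{l+1}$ to $(z_1,\dots,z_l)$ multiplies $Z$ by $n-l+\sum_{i\le l}\Pr[e_i\notin z_{l+1}]$, where the probability refers to the shorter list. Multiplying these factors gives (2). ■

### C. Orders at Which the Relaxation Converges

*Theorem 1:* Let $1\le r<m$. The tail $T_r$ has no circle if and only if
$$(r-1)n<m\le rn+1.\tag{3}$$
Under (3), Algorithm 1 with $P=T_r$ stops for every symmetric $H$ and every $\lambda>0$. Otherwise there is a nonempty open set of symmetric tensors on which it never stops, for any $\lambda>0$.

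Sufficiency is proved in Appendix A, and necessity in Section IV-A. Taking $r=1$ settles the published solver. Taking $r=\lceil m/n\rceil$ gives a convergent solver at every order, with a single nonzero weight value.

### D. Cost of the Relaxation

*Definition 2:* $\Lambda(n,m)$ is the supremum of all $t\ge0$ such that $H+tT_1$ has a circle for some symmetric $H$ with entries in $[0,1]$.

For such $H$, the published solver makes at most $\Lambda/\lambda+1$ additions. Put
$$\beta=\frac{n^m}{(n)_m},\qquad \Psi=\beta\min\Big\{n,\frac{n^2}{m^2}\Big\}.$$

*Theorem 2:* There are absolute constants $c,C>0$ with the following properties.

(a) If $m\le n$, then $\frac{n-m+1}{m-1}\,\beta\le\Lambda(n,m)\le(n-1)\beta$.

(b) If $m\le n/4$, then $c\Psi\le\Lambda(n,m)\le C\Psi$.

(c) Let $m\le n/4$, and let $P$ have weights $0\le\lambda_2\le\dots\le\lambda_m$. If $H+P$ has no circle for every symmetric $H$ with entries in $[0,1]$, then $\lambda_2\ge c\Psi e^{-m^3/n^2}$.

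We have $m(m-1)/(2n)\le\log\beta\le m^2/n$. So for $m\le n/4$, polynomially bounded nondecreasing weights suffice exactly when $m=O(\sqrt{n\log n})$. Part (a) gives $\Lambda(n,n)=e^{n+O(\log n)}$.

The lower bounds are proved in Section IV, and the upper bound in (b) in Appendix B. The upper bound in (a) rests on the next theorem.

*Theorem 3:* Let $z_1,\dots,z_k$ be subsets of a finite ground set. Suppose that these sets and the ground set have at least $n\ge k+2$ elements each. Let $B_{ee}=0$, and for $e\ne f$ let $B_{ef}$ count the SDRs of $z_1,\dots,z_k$ that avoid $e$ and $f$. Then the second largest eigenvalue of $B$ is at most $-(n-2)_k$. Equality holds when all the $z_j$ are the same $n$-set.

*Proof:* Note that $B=F_1(\cdot,\cdot,z_1,\dots,z_k)$. We use induction on $k$. For $k=0$, $B$ is the all-ones matrix minus the identity.

For $k\ge1$, we may assume that $z=z_k$ is a smallest set and that $|z|=n$, since $(n-2)_k$ increases with $n$. For $g\in z$, put
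$$B^g=F_1(\cdot,\cdot,z_1,\dots,z_{k-1},g).$$
Then $B=\sum_{g\in z}B^g$ and $B^g(w,z)=(Bw)_g$.

Let $\delta=(n-3)_{k-1}$, and let $I^g$ be the identity with its $g$th entry set to zero. By induction on the ground set without $g$, the matrix $Q^g=B^g+\delta I^g$ is hyperbolic. Choosing representatives greedily gives $B^g(z,z)\ge(n-1)_{k+1}=(n-1)(n-2)\delta$. Hence $Q^g(z,z)\ge(n-1)^2\delta$.

Let $w$ be a unit eigenvector for the second eigenvalue of $B$, written as $-s\delta$. Lemma 2(iii) gives $s\ge0$. Suppose that $s<n-2$. With $W=\sum_{g\in z}w_g$, we have $Q^g(w,z)=\delta(W-(s+1)w_g)$. Apply Lemma 2(i) to each $Q^g$, sum over $g$, and divide by $\delta$:
$$n-s-\sum_{g\in z}w_g^2\le\frac1{(n-1)^2}\sum_{g\in z}\big(W-(s+1)w_g\big)^2.$$
The left side exceeds $1$. On $\mathbb R^z$, the map $w\mapsto(W-(s+1)w_g)_g$ is symmetric with eigenvalues $n-1-s$ and $-(s+1)$. Both have modulus at most $n-1$, so the right side is at most $1$. This contradiction shows that $s\delta\ge(n-2)\delta=(n-2)_k$.

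If all the sets equal one $n$-set, the difference of the unit vectors of two of its elements has eigenvalue $-(n-2)_k$. ■

*Proof of the upper bound in Theorem 2(a):* Let $(x,y,R)$ be a circle of $H+tT_1$, with $x\ne y$. Put
$$d=|x\setminus y|,\quad w=y-x,\quad B=F_1(\cdot,\cdot,R),\quad G=B(x,y)-B(x,x).$$
Replacing $y$ by $x$ is not an improvement, and neither is replacing $x$ by $y$. The first fact, and the sum of the two, give
$$tG\le H(w,x,R)\le dn^{k+1},\qquad -tB(w,w)\le-H(w,w,R)\le2d^2n^k.\tag{4}$$

Name $x,y$ so that $B(x,x)\le B(y,y)$. If $\delta>0$ and $Q=B+\delta I$ is hyperbolic, then $Q(x,y)\ge\sqrt{Q(x,x)Q(y,y)}\ge Q(x,x)$. That is,
$$G\ge\delta d.\tag{5}$$
Theorem 3 allows $\delta=(n-2)_k$. Hence $t\le n^{k+1}/(n-2)_k=(n-1)\beta$. ■

### E. Increasing Weights

One might expect that a larger reward for higher multiplicities can only help. This is false.

*Theorem 4:* Let $n$ be a sufficiently large multiple of $4$, and let $m=\lfloor n/\log n\rfloor$. There are weights $0<\lambda_2<\dots<\lambda_m$ for which $P$ has a circle. For a nonempty open set of symmetric $H$, the same list is a circle of $H+tP$ for all $t\ge0$, with unique best responses.

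The proof is in Appendix C. We do not claim that this circle is reached from the uniform start.

## IV. Extremal Examples and Discussion

### A. Circles Reached From the Uniform Start

Let $y_1,\dots,y_p$ be pairwise disjoint permutations, such as cyclic shifts. Let $X$ contain $a_i\ge1$ copies of $y_i$, where $\sum a_i=m$. Let $H_0$ indicate the tuples with exactly $a_i$ cells in $y_i$ for every $i$. When one copy of $y_i$ is freed in $X$, the gradient of $H_0$ is $n^{m-1}y_i$, so $y_i$ is the unique best response.

*Lemma 4:* Arbitrarily close to $H_0$ there is a nonempty open set of symmetric tensors, with entries in $[0,1]$, on which the first $m$ updates of Algorithm 1 produce a rearrangement of $X$.

*Proof:* Suppose the $m-1$ fixed arguments consist of $b_i\le a_i$ copies of each $y_i$, together with copies of $u$. Distributing the copies of $u$ among the $y_i$ shows that the gradient of $H_0$ is a positive multiple of $\sum_i(a_i-b_i)y_i$.

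Let $\ell=\sum_i iy_i/(pm)$ and $L_{e_1\dots e_m}=\sum_j\ell_{e_j}$. For $H=(1-\eta)H_0+\eta L$ with small $\eta>0$, the unique maximizer is the $y_i$ with lexicographically largest $(a_i-b_i,i)$. So $m$ updates produce $X$. Unique maximizers persist under small perturbations. ■

*Necessity in Theorem 1:* If $m\le(r-1)n$, take $p=\min(m,n)$ and all $a_i\le r-1$. Then $T_r$ vanishes on $X$ and on every single replacement.

If $m\ge rn+2$, take $(a_1,a_2)=(m-1,1)$. Then $F_r(X)=0$, because $m-1>rn$, so $X$ maximizes $T_r$.

In both cases $X$ is a circle of $T_r$. For $H$ as in Lemma 4, its entries are the unique best responses under $H+tT_r$ for every $t\ge0$. So the algorithm never leaves $X$. Almost every such $H$ also satisfies Assumption 1 of [1], which excludes only finitely many hyperplanes. ■

*Lower bound in Theorem 2(a):* Take $(a_1,a_2)=(m-1,1)$, and free $y_2$. By (1), up to a constant, the gradient of $H_0+tT_1$ is $n^{m-1}$ on $y_2$, is $t(m-1)(n)_{m-1}/n$ on $y_1$, and is zero elsewhere. So $y_2$ is the unique best response when
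$$t<\frac{n^m}{(m-1)(n)_{m-1}}=\frac{n-m+1}{m-1}\,\beta.$$
For $m\ge3$, each copy of $y_1$ is a best response for $T_1$ and the unique one for $H_0$. For $m=2$ the two entries are symmetric. ■

By Lemma 4, this much relaxation is needed even from the uniform start.

### B. Circles of Nearly Identical Matchings

We now prove Theorem 2(c) and the lower bound in (b). Collisions in a part shared by all the matchings will hide their differences from the relaxation.

Let $m\le n/4$, $2\le d\le n$, and $p=\min(d,m)$. Take permutations $y_j=Y_0\cup Y_j$ for $1\le j\le p$. Here $Y_0$ is a common set of $n-d$ cells, and $Y_1,\dots,Y_p$ are disjoint permutations of the remaining $d\times d$ block. Form a list of length $m$ from them, with multiplicities differing by at most one. Let $H$ indicate the tuples that lie in $\bigcup_j y_j$ and have at most one entry in each of $Y_1,\dots,Y_p$.

Free a copy of $y_i$, and let $b_j$ be the remaining multiplicities, so $b_i\le b_j\le b_i+2$. The gradient $h$ of $H$ and the function $g$ in (1) are nonnegative and vanish outside $\bigcup_j y_j$. On $Y_j$ they take constant values $h_j$ and $g_j$. Comparing cells row by row shows that $y_i$ is a best response for $H+P$ if
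$$g_j-g_i\le h_i-h_j\quad\text{for all }j.\tag{6}$$
By (2), every sublist of length $k$ has at most $(n)_ke^{dm^2/n^2}$ SDRs. Also $n^k/(n)_k\ge9\beta/16$. Put $d_0=\min\{n,\lfloor n^2/m^2\rfloor\}$.

*1) Arbitrary nondecreasing weights:* Take $d=\max(m,d_0)$. Then $b_i=0$, and $b_j=1$ for $j\ne i$. Thus $h_i-h_j=dn^k$ and $g_i=0$. A cell of $Y_j$ can be full only for $r=1$, so $g_j\le\lambda_2(n)_ke^{dm^2/n^2}$. The list is therefore a circle whenever
$$\lambda_2\le\tfrac9{16}\,d\beta e^{-dm^2/n^2}.$$
Since $dm^2/n^2\le\max\{1,m^3/n^2\}$, this proves (c). If $d_0\ge m$, the exponent is at most $1$, and the lower bound in (b) follows too.

*2) Equal weights with $d_0<m$:* Take $P=tT_1$ and $d=d_0=\lfloor n^2/m^2\rfloor$. If $b_j=b_i$, both sides of (6) vanish by symmetry. So let $s=b_j-b_i\in\{1,2\}$.

Put $\rho=d/(n-d)$. Let $h_*$ count the choices from the $m-1$ fixed entries with at most one cell in each of $Y_1,\dots,Y_p$. Then $h_l=h_*/(1+b_l\rho)$ for $1\le l\le p$. Since $b_l\le2m/d$, we have $b_l\rho\le2/3$ and
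$$h_*\ge n^{m-1}\prod_l\Big(1-\binom{b_l}2\frac{d^2}{n^2}\Big)\ge n^{m-1}\Big(1-\frac{2m^2}{n^2}\Big)^d\ge e^{-3}n^{m-1}.$$
Hence $h_i-h_j\ge\frac9{25}e^{-3}dn^k$.

Next, $g_j/t$ counts the SDRs of the fixed entries that use a given cell of $Y_j$. Call $s$ copies of $y_j$ *surplus*. The SDRs in which a surplus copy takes the given cell number at most $2e\,(n)_k$.

For an SDR of the nonsurplus entries, let $N_l$ count its cells in $Y_l$. The remaining part of $(g_j-g_i)/t$ equals
$$\frac1d\sum(N_j-N_i)\,(n-N_0-N_j)_s,$$
summed over these SDRs. They are symmetric under exchanging $N_i$ and $N_j$, and the last factor decreases in $N_j$. So the sum is nonpositive. Thus (6) holds for $t\le c'dn^k/(n)_k$ with an absolute $c'>0$, which completes the lower bound in (b). ■

### C. Discussion

For disjoint permutations $x,y$, a direct count gives
$$T_1(x-y,x-y,x,\dots,x)=(n)_k\big(2n-k(k+1)\big).$$
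For $m\le n+1$ this is negative once $(m-1)(m-2)>2n$. At those orders, a large equal weight violates the order-$m$ analogue of the convexity condition in [5], and yet it forces convergence.

All our results concern the worst case. They do not bound the number of updates between additions, or the score of the final matching.

## V. Conclusion

The equal-weight relaxation removes every circle exactly up to order $n+1$. For $m\le n/4$ its cost is $\Psi$ up to constants, and no nondecreasing weights avoid the exponential growth in $m^2/n$. Two problems remain open: finding $\Lambda$ up to constants for $n/4<m\le n+1$, and describing all weight vectors that have no circle.

## Appendix

### A. Proof of Sufficiency in Theorem 1

Assume (3). By Lemma 1 it is enough to show that $T_r$ has no circle. The idea is that a circle would force equality in Lemma 2(i), and that this equality survives when the other arguments are replaced by single cells.

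*Lemma 5:* Suppose an $r$-admissible choice has been made in some of $m$ positions, and each remaining position holds a permutation. The choice can be extended to any $m-1$ positions that include those already filled. It extends to all $m$ positions, unless $m=rn+1$ and the remaining permutations all equal one $z$ that contains every chosen cell.

*Proof:* While fewer than $rn$ cells have been picked, every permutation has a cell that is not full. So only the last position, holding some $z$, can be blocked. This happens only if $m=rn+1$ and all earlier picks lie in $z$.

If some remaining $z$ misses a chosen cell, put it last. Otherwise, outside the exceptional case, two remaining permutations $z',z$ differ. Give $z'$ a cell outside $z$, which is still unused, and put $z$ last. ■

Suppose $T_r$ has a circle. Take a matrix row in which its entries do not all agree. Some cell $e$ of this row lies in at least $\lceil m/n\rceil$ entries, but not in all. Let $x$ be a most frequent entry containing $e$, and let $y$ be an entry missing $e$. Let $R=(z_1,\dots,z_k)$ list the other entries. Then $e$ lies in at least $r-1$ of the $z_j$, and in at least $r$ of them if $m=rn+1$.

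Put $B=F_r(\cdot,\cdot,R)$ and $w=x-y$. Lemma 5 gives $B(x,y)>0$. The circle property gives $B(x,x)\ge B(x,y)$ and $B(y,y)\ge B(x,y)$. By Lemma 2(i), these three numbers are equal and $Bw=0$.

*1) A suitable choice:* We claim that $R$ has an $r$-admissible choice $(g_1,\dots,g_k)$ that uses $e$ exactly $r-1$ times and, if $m=rn+1$, has $g_1\notin z_k$.

If $m=rn+1$, then $R$ is nonconstant. Indeed, suppose all $z_j=z$. Then $e\in z$. If $z=x$, then $B(x,x)=0$, which is false. If $z\ne x$, the choice of $x$ forces $k=1$ and so $n=2$, where three distinct permutations do not exist. We may thus order $R$ so that $z_1\ne z_k$. Pick $g_1\in z_1\setminus z_k$ with $g_1\ne e$, which is possible because $|z_1\setminus z_k|\ge2$.

In either case, give $e$ to $r-1$ unfilled positions whose permutations contain it. In total, $k-(r-1)\le r(n-1)$ positions must receive cells other than $e$. Each has at least $n-1$ such cells, so a greedy choice succeeds.

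*2) Descent:* Let $B_j=F_r(\cdot,\cdot,g_1,\dots,g_j,z_{j+1},\dots,z_k)$, so $B_0=B$. We show by induction that $B_jw=0$. For $g\in z_j$, let $Q_g$ be $B_j$ with $g$ in place of $g_j$. Then
$$B_{j-1}=\sum_{g\in z_j}Q_g,\qquad Q_g(w,z_j)=(B_{j-1}w)_g=0.$$

If $(g_1,\dots,g_{j-1},g)$ is not admissible, then $Q_g=0$. Otherwise $Q_gz_j\ne0$: Lemma 5 fills $m-1$ positions, and some cell of $E$ is then not full, since $m-1<rn^2$. So Lemma 2(ii) gives $Q_g(w,w)\le0$ for every $g$. These numbers sum to zero, so they all vanish.

For $g=g_j$, Lemma 5 also gives $Q_g(z_j,z_j)>0$, since $g_1\notin z_k$ excludes its exceptional case. Lemma 2(i) now gives $B_jw=0$.

*3) Contradiction:* Let $c_f$ be $r$ minus the number of uses of $f$ in $(g_1,\dots,g_k)$. Put $\Sigma=\sum_{f:c_f\ge1}w_f$. The equation $B_kw=0$ says that $\Sigma=w_f$ whenever $c_f=1$, and that $\Sigma=0$ if some $c_f\ge2$.

Since $c_e=w_e=1$, we get $\Sigma=1$. So every cell that is not full has $c_f=w_f=1$. But then $\Sigma=\sum_fc_f=rn^2-k>1$, a contradiction. ■

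### B. Proof of the Upper Bound in Theorem 2(b)

*Lemma 6:* If $m\le n/4$, every circle $(x,y,R)$ of $H+tT_1$ with $x\ne y$, where $H$ has entries in $[0,1]$, satisfies $t\le9dn^k/Z(R)$ with $d=|x\setminus y|$.

*Proof:* Assume $t>0$ and write $Z=Z(R)$. Let $\xi_e$ indicate that a uniformly random SDR of $R$ avoids $e$, and let $q_e=\mathbb E\xi_e$. Lemma 3 gives $q_e\ge2/3$.

We first show that $\mathbb E\xi_e\xi_f\le q_eq_f$ for $e\ne f$. Take any SDR $\alpha$, and an SDR $\alpha'$ avoiding $e$ and $f$. View both as matchings between positions and cells. The component of $f$ in their symmetric difference is a path, possibly trivial. Each later cell on this path is entered by an edge of $\alpha'$, so the path misses $e$. Exchanging the matchings along it yields an SDR avoiding $f$ and an SDR avoiding $e$. This map is injective, which proves the inequality.

Since $\sum_e\xi_e$ is constant, $\operatorname{Cov}(\xi)$ is a weighted graph Laplacian. It is therefore at most twice its diagonal in the semidefinite order. With $B$ as in (4),
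$$B/Z=qq^T+\operatorname{Cov}(\xi)-\operatorname{diag}(q)\preceq qq^T-\operatorname{diag}\big(q_e(2q_e-1)\big)\preceq qq^T-\tfrac29I.$$
So $Q=B+\delta I$ is hyperbolic for $\delta=2Z/9$.

Name $x,y$ as in (5). Then $Q(w,x)=G-\delta d\in[0,G]$, and $Q(x,x)\ge Z(n-k)(n-k-1)\ge Zn^2/2$. Lemma 2(i) gives
$$-B(w,w)\ge2d\delta-\frac{2G^2}{Zn^2}.$$
Put $\tau=tZ/n^k$. Substituting both parts of (4) yields $2/9\le d(\tau^{-1}+\tau^{-2})$. Hence $\tau\le9d$. ■

By part (a), it remains to prove $t\le C\beta n^2/m^2$ for circles with $m\ge32$.

Suppose first that some $x$ occurs at least $3m/4$ times, and free an entry $y\ne x$. By Lemma 3, a random SDR of the other entries uses each cell of $x\setminus y$ with probability at least $m/(2n)$. It uses each cell of $y\setminus x$ with probability at most $m/(3n)$. Hence $G\ge(n)_{m-1}dm/(6n)$, and (4) gives $t\le6\beta n/m$.

Otherwise, at least $m^2/8$ pairs of entries are unequal. Choose an unequal pair $x,y$ with $d$ smallest. The remaining list $R$ has at least $m^2/8-2m\ge m^2/16$ unequal pairs. So (2) gives $Z(R)\ge(n)_kdm^2/(24n^2)$, and Lemma 6 gives $t\le216\beta n^2/m^2$. ■

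### C. Proof of Theorem 4

*1) Counting:* Fix $r$, and take a uniformly random $r$-admissible choice from at most $m=o(n)$ permutations. We claim that a cell $e$ lying in $\ell$ of them is full with probability
$$(1+o(1))\binom\ell r n^{-r},\tag{7}$$
uniformly over the lists and cells.

Given the other picks, each position has at least $n-m$ available cells. So $e$ is unused with probability $1-o(1)$. Now fix $r$ positions whose permutations contain $e$. A choice using $e$ exactly there can be reassigned at those positions, avoiding $e$, in between $(n-m)^r$ and $n^r$ ways. Each choice avoiding $e$ arises exactly once. This proves (7).

Append the entries of a list $X$ one at a time, and apply (7) at each step. If $\ell_e$ entries of $X$ contain $e$, we obtain
$$-\log\frac{F_r(X)}{n^m}=(1+o(1))\,n^{-r-1}\sum_e\binom{\ell_e}{r+1}.\tag{8}$$

*2) Three permutations:* Join a row vertex to a column vertex by three internally disjoint paths. Path $l\in\{0,1,2\}$ has $2l+1$ edges, of which $l+1$ are odd-numbered and $l$ are even-numbered. This bipartite graph has four vertices on each side and exactly three perfect matchings. Matching $l$ uses the odd edges of path $l$ and the even edges of the other paths. Take $n/4$ disjoint copies, and let $y_l$ use matching $l$ in every copy.

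For a list with proportions $\pi_l$ of the $y_l$, all bounded away from $0$ and $1$, the right side of (8) is $(1+o(1))\mu_rN_r(\pi)$. Here
$$\mu_r=\frac{m^{r+1}}{4(r+1)!\,n^r}\to\infty,\qquad N_r(\pi)=\sum_{l=0}^2\big[(l+1)\pi_l^{r+1}+l(1-\pi_l)^{r+1}\big].$$

Let $\gamma_r$ be the gradient of $N_r/(r+1)$ at $\pi^*=(0.14,0.42,0.44)$, in the coordinates $(\pi_1,\pi_2)$. Then
$$\gamma_1=(0.12,\,0.06),\qquad\gamma_2=(-0.0032,\,-0.066),\qquad \gamma_r/0.58^r\to(-1,0).$$
The first two vectors are independent, and $11\gamma_1+10\gamma_2=(1.288,0)$. So for a large fixed $r_0$, the vectors $\gamma_1,\gamma_2,\gamma_{r_0}$ positively span the plane.

Choose a small disc about $\pi^*$ on which all three proportions lie in $(0.1,0.45)$. If it is small enough, there is $\epsilon>0$ with the following property: at every point beyond half its radius, one of $N_1,N_2,N_{r_0}$ is at least $\epsilon$ below its value at $\pi^*$.

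*3) The weights:* Let $X^*$ be a list with proportions nearest to $\pi^*$, and put
$$P=\sum_{r\in\{1,2,r_0\}}\frac{T_r}{F_r(X^*)}.$$
On lists of permutations, $P$ is a constant minus $\sum_rF_r/F_r(X^*)$. This sum equals $3$ at $X^*$. By (8), it tends to infinity uniformly on the outer part of the disc. So for large $n$, $P$ is strictly larger at $X^*$ than anywhere on that part.

By (7), whichever entry of a list in the disc is freed, $g$ is strictly larger on the even edges of a path than on its odd edges. These are finitely many strict inequalities. They survive adding a tiny positive multiple of every other tail, which makes the weights strictly increasing.

Let $X$ maximize $P$ over the lists with proportions in the disc. It lies in the inner part, so no replacement of an entry by $y_0$, $y_1$, or $y_2$ increases $P$.

*4) Other replacements:* Free an entry of $X$. By symmetry, $g$ has a common value $\omega_l$ on the odd edges of path $l$ and, for $l\ge1$, a common value $\varepsilon_l>\omega_l$ on its even edges. It vanishes off the graph. Put $\varepsilon_0=0$ and $\sigma_l=(l+1)\omega_l-l\varepsilon_l$, so $\sigma_0\ge0$.

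In one copy of the graph, any matching either uses all odd edges of path $l$, or uses at most $l$ edges of that path. The first alternative holds for at most one path. So the matching has weight at most $\sum_ll\varepsilon_l+\max_l\sigma_l$. One of $y_0,y_1,y_2$ attains this bound in every copy. Hence $X$ is a circle of $P$.

Finally, let $f_l$ equal $1$ on the odd edges of all copies of path $l$, equal $-1$ off the graph, and equal $0$ elsewhere. Then $y_l$ is the unique permutation maximizing $f_l$, and $\langle f_l,y_j\rangle=0$ for $j\ne l$. Let $H$ be the symmetrized tensor product with one factor $f_l$ for each copy of $y_l$ in $X$. When $y_l$ is freed, the gradient of $H$ is a positive multiple of $f_l$. So every entry of $X$ is the unique best response for all tensors near $H$, and it remains so after adding $tP$ for any $t\ge0$. ■
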